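# PARETO OPTIMALITY AND THE MEMORY OF NONMONOTONE LINE SEARCHES IN CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line search methods for convex multiobjective optimization generally guarantee only weak Pareto optimality. We show that the memory $Q$ of the average-type nonmonotone rule decides whether Pareto optimality can be approached with a dimension-free guarantee. The objectives are convex with Lipschitz gradients, and the starting point is not Pareto stationary. We first give an inexact projected gradient method with full averaging whose iterates converge to a Pareto optimal point, provided that some feasible point lies below all reference values. We then prove lower bounds, in high dimension, for deterministic methods that compute Jacobians only at accepted iterates. Already for two objectives, no monotone method can guarantee to reduce the Pareto gap below a fixed fraction of its initial value, and no method with bounded memory has a worst-case rate better than $1/\log^2N$ after $N$ iterations. For bounded level sets, there is a threshold at $Q\asymp\sqrt\kappa$, where $\kappa$ is a condition number. Above it, a method that knows the problem constants halves the gap in $O(\sqrt\kappa)$ iterations, for any number $m$ of objectives. Below it, the worst case requires a number of iterations that is at least a tower of $m-2$ exponentials.

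**Keywords.** Complexity lower bound; Multiobjective optimization; Nonmonotone line search; Pareto optimality; Projected gradient method.

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $F=(f_1,\cdots,f_m)^\top:\mathbb R^n\to\mathbb R^m$ have convex and continuously differentiable components. We study the problem

$$\min_{x\in C}F(x).\tag{1.1}$$

Descent methods for (1.1) need no prescribed weights, and they improve every objective of the starting point. The steepest descent method of Fliege and Svaiter [6] was extended to constrained problems by Graña Drummond and Iusem [9], and an inexact projected version was given in [8]. Nonmonotone variants [5, 13, 17, 24] use the rule of Zhang and Hager [23], which compares a trial value with a weighted average $C_k$ of earlier values. Zhao, Zhang and Yao [25] combined inexact directions with the variant of this rule from [11]. For convex $F$, scalarization compatible directions and averaging parameters $\eta_k\le\eta_{\max}<1$, they proved convergence to a weak Pareto optimal point. Dimension-free rates are also available: $O(1/k)$ for steepest descent [7], and $O(1/k^2)$ for accelerated methods [16, 20, 21]. The merit function used for the latter vanishes at every weak Pareto optimal point.

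Such a point can be far from Pareto optimal. Take $C=\mathbb R$, $f_1(x)=\frac12\max\{1-x,0\}^2$, $f_2(x)=\frac12(3-x)^2$ and $x_0=0$. With $\beta=1$, $\sigma=0$ and $\delta_{\max}\le\frac12$, the method of [25] stops at $x_1=1$, although $x=3$ is the only Pareto optimal point. Minimizing a positive weighted sum avoids this defect. However, the sum may be unbounded below [10], and its minimizer may be worse than $x_0$ in some objective.

We ask whether a line search method can guarantee Pareto optimality itself. The answer depends on the memory $Q=1/(1-\eta_{\max})$. We assume that the gradients are $L$-Lipschitz and that some feasible point improves all objectives of $x_0$ by $\gamma>0$. If the initial level set lies within distance $R$ of $x_0$, we put $\kappa=LR^2/\gamma$. Progress is measured by the Pareto gap $\psi$ of Benson [3], which vanishes exactly at Pareto optimal points. We prove three results.

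1. With full averaging ($\eta_k=1$), known $L$ and assumption (A1) of [25], an inexact projected gradient method converges to a Pareto optimal point (Theorem 4.1). For a bounded level set and a prescribed horizon $N$, its relative gap is $O(\kappa/N)$ (Theorem 4.2).
2. For $m=2$ and $\kappa=256$, no monotone method can guarantee a relative gap below $1/4608$, however many iterations it performs. With memory $Q$, the worst-case relative gap is at least of order $1/(Q\log N)^2$ (Theorem 5.1).
3. If $Q$ exceeds a constant multiple of $\sqrt\kappa$, a method that knows the problem constants halves the gap in $O(\sqrt\kappa)$ iterations, for all $m$ and $n$ (Theorem 4.3). If $Q\le\sqrt\kappa/2000$, the worst case requires at least a tower of $m-2$ exponentials (Theorem 5.2).

The lower bounds hold for all deterministic methods that compute Jacobians only at accepted iterates. The methods may choose any directions, use function values and directional derivatives at trial points, and return an untested point. The dimension of the examples grows with the number of evaluations, so the bounds do not exclude asymptotic convergence in a fixed dimension.

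The subproblem of our first algorithm is of the moving balls type of Auslender, Shefi and Teboulle [1]. The second algorithm combines the scheme of [2] with the level technique of Lan [12]. The lower bounds use the classical chain functions and resisting oracle [4, 14, 15]. Sampaio [19] transferred scalar lower bounds to Pareto stationarity; those bounds do not involve a line search. The closest negative result known to us is that of Zhang, Chen, Xu and Zhang [22] for simple bilevel problems, where the lower-level constraint has no Slater point. In our examples a Slater point exists at the start, and the line search itself forces the method to lose it.

Section 2 fixes the notation and the class of methods. Section 3 introduces the projected gradient method. Section 4 proves the positive results for long memory, and Section 5 proves the lower bounds for short memory. Section 6 concludes.

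## 2. Notations and Preliminary Results

We write $\mathbf 1=(1,\cdots,1)^\top$ and $a_+=\max\{a,0\}$. The projection onto a closed convex set $S$ is $P_S$, and $J_F$ is the Jacobian of $F$. The relations $\preceq$ and $\prec$ are understood componentwise.

**Definition 2.1.** A point $x\in C$ is *Pareto optimal* if $z\in C$ and $F(z)\preceq F(x)$ imply $F(z)=F(x)$. It is *weak Pareto optimal* if no $z\in C$ satisfies $F(z)\prec F(x)$. With $\Phi:=f_1+\cdots+f_m$, the *Pareto gap* of $x$ is

$$\psi(x):=\sup\{\Phi(x)-\Phi(z):z\in C,\ F(z)\preceq F(x)\}.$$

Thus $\psi(x)=0$ exactly when $x$ is Pareto optimal. Since $F$ is convex, weak Pareto optimality is equivalent to Pareto stationarity.

The average-type rule starts from $C_0=F(x_0)$ and $Q_0\ge1$. With parameters $\eta_k\in[0,1]$, it sets

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=C_k+\frac{F(x_{k+1})-C_k}{Q_{k+1}}.\tag{2.1}$$

We denote the $i$th component of $C_k$ by $C_k^i$.

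**Definition 2.2.** A *line search method* generates iterates $x_k\in C$ that satisfy

$$F(x_{k+1})\preceq C_k.\tag{2.2}$$

It receives $F(x_k)$ and $J_F(x_k)$ at each iterate. It may also make *probes*: it submits $x\in C$ and $v\in\mathbb R^n$, and receives $F(x)$ and $J_F(x)v$. It has no other access to $F$. Its *output* is any point of $C$ computed from this information. The method has *memory at most* $Q$ if $Q_k\le Q$ for all $k\ge1$. It is *monotone* if $Q=1$.

Along descent directions, the Armijo and Wolfe conditions and their average-type versions all imply (2.2). In particular, the method of [25] is a line search method with memory at most $1/(1-\eta_{\max})$.

The usual initialization is $Q_0=1$. A larger $Q_0$ can be produced by *null steps* $x_{k+1}=x_0$, which leave $C_k=F(x_0)$ unchanged. For constant $\eta$, and with $1/0=\infty$, we have

$$Q_k=1+\eta+\cdots+\eta^k\ge\tfrac12\min\{k+1,\ 1/(1-\eta)\}.\tag{2.3}$$

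We use the following assumptions.

**(A1)** The set $T:=\{x\in C:F(x)\preceq C_k\text{ for all }k\}$ is nonempty.

**(A2)** Each $\nabla f_i$ is $L$-Lipschitz on $C$.

**(A3)** There are $\hat x\in C$ and $\gamma>0$ with $F(\hat x)\preceq F(x_0)-\gamma\mathbf 1$.

**(A4)** The set $\Omega:=\{x\in C:F(x)\preceq F(x_0)\}$ lies in the ball of center $x_0$ and radius $R$.

Assumptions (A1) and (A2) are those of [25], and (A3) says that $x_0$ is not Pareto stationary. Under (A2)–(A4), we call $\kappa:=LR^2/\gamma$ the *condition number*. In this case,

$$m\gamma\le\psi(x_0)<\infty\quad\text{and}\quad\Phi(x_0)-\psi(x_0)\le\Phi(x)\le\Phi(x_0)\ \text{ for }x\in\Omega.\tag{2.4}$$

Let $\ell_k(x):=F(x_k)+J_F(x_k)(x-x_k)$. Convexity and (A2) give

$$\ell_k(x)\preceq F(x)\preceq\ell_k(x)+\tfrac L2\|x-x_k\|^2\mathbf 1,\qquad x\in C.\tag{2.5}$$

Finally, let $\pi_k:=\prod_{j=1}^k(1-1/Q_j)$, which is the weight of $F(x_0)$ in $C_k$.

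**Lemma 2.1.** *Suppose that $x_1,\cdots,x_k$ satisfy (2.2).*

(i) *We have $F(x_k)\preceq C_k\preceq C_{k-1}\preceq\cdots\preceq C_0$.*

(ii) *Under (A3), let $\hat x_0=\hat x$ and $\hat x_{j+1}=\hat x_j+(x_{j+1}-\hat x_j)/Q_{j+1}$. Then $\hat x_k\in C$ and $F(\hat x_k)\preceq C_k-\pi_k\gamma\mathbf 1$.*

(iii) *If the memory is at most $Q$, $f_i\ge0$, and $f_i$ vanishes at $r$ of the iterates $x_1,\cdots,x_{k-1}$, then $f_i(x_k)\le(1-1/Q)^rf_i(x_0)$.*

*Proof.* The vector $C_{j+1}$ is a convex combination of $C_j$ and $F(x_{j+1})\preceq C_j$, which gives (i). Assertion (ii) follows by induction from (2.1) and convexity. For (iii), note that $f_i(x_j)=0$ implies $C_j^i\le(1-1/Q)C_{j-1}^i$, and use (i) and (2.2). □

## 3. The Algorithm and Properties

The following method takes projected gradient steps with strictly positive weights. It increases the weight of an objective when this is needed to keep that objective below its reference value.

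**Algorithm 3.1**

**Step 1** Choose $0<\beta\le1/L$, $Q_0\ge1$ and $x_0\in C$. Set $C_0=F(x_0)$ and $k=0$.

**Step 2** Find $\nu^k\in\mathbb R^m_+$ such that, with $W_k:=m+\langle\nu^k,\mathbf 1\rangle$ and $\lambda^k:=(\mathbf 1+\nu^k)/W_k$, the direction

$$v_k=P_{C-x_k}\big(-\beta J_F(x_k)^\top\lambda^k\big)$$

satisfies

$$\ell_k(x_k+v_k)+\tfrac L2\|v_k\|^2\mathbf 1\preceq C_k,\tag{3.1}$$

$$\big\langle\nu^k,\ C_k-\ell_k(x_k+v_k)-\tfrac1{2\beta}\|v_k\|^2\mathbf 1\big\rangle\le0.\tag{3.2}$$

**Step 3** Set $x_{k+1}=x_k+v_k$. Choose $\eta_k\in(0,1]$, apply (2.1), increase $k$ by one and return to Step 2.

The direction $v_k$ is scalarization compatible in the sense of [8, 25], but it need not be a descent direction for every objective. Conditions (3.1) and (3.2) describe an inexact primal-dual solution of the subproblem

$$\min_{v\in C-x_k}\Big\{\langle\nabla\Phi(x_k),v\rangle+\tfrac m{2\beta}\|v\|^2:\ \ell_k(x_k+v)+\tfrac1{2\beta}\|v\|^2\mathbf 1\preceq C_k\Big\}.\tag{3.3}$$

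**Proposition 3.1.** *Under (A2) and (A3), Algorithm 3.1 is well-defined and its iterates satisfy (2.2).*

*Proof.* Suppose that $x_1,\cdots,x_k$ satisfy (2.2). Since all $\eta_j$ are positive, $\pi_k>0$. For $v=\alpha(\hat x_k-x_k)$ with $\alpha\in(0,1]$, Lemma 2.1 and (2.5) give

$$\ell_k(x_k+v)\preceq C_k-\alpha\pi_k\gamma\mathbf 1.$$

For small $\alpha$, this $v$ is a Slater point of (3.3). Hence the strongly convex problem (3.3) has a solution $v_k$ and a multiplier $\nu^k\in\mathbb R^m_+$ [18, Theorem 28.2].

Minimizing the Lagrangian over $C-x_k$ gives the projection formula of Step 2. Feasibility and $L\le1/\beta$ give (3.1), and complementary slackness gives (3.2). Thus Step 2 can be carried out. For any admissible choice in Step 2, (3.1) and (2.5) imply (2.2). □

**Lemma 3.1.** *Under (A2) and (A3), for all $z\in C$ and $k\ge0$,*

$$\Phi(x_{k+1})-\Phi(z)+\langle\nu^k,C_k-F(z)\rangle\le\frac{W_k}{2\beta}\big(\|x_k-z\|^2-\|x_{k+1}-z\|^2\big).\tag{3.4}$$

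*In particular, $\{\Phi(x_k)\}$ is nonincreasing.*

*Proof.* The variational inequality of the projection gives

$$2\beta\langle J_F(x_k)^\top\lambda^k,x_{k+1}-z\rangle\le\|x_k-z\|^2-\|x_{k+1}-z\|^2-\|v_k\|^2.$$

Multiply by $W_k/(2\beta)$ and use $\ell_k(z)\preceq F(z)$. This yields

$$\big\langle\mathbf 1+\nu^k,\ \ell_k(x_{k+1})+\tfrac1{2\beta}\|v_k\|^2\mathbf 1-F(z)\big\rangle\le\frac{W_k}{2\beta}\big(\|x_k-z\|^2-\|x_{k+1}-z\|^2\big).$$

Estimating the part with weights $\mathbf 1$ by (2.5), and the part with weights $\nu^k$ by (3.2), we obtain (3.4). The last assertion follows by taking $z=x_k$. □

The multipliers $\nu^k$ may be unbounded. The next lemma shows that the weight left on $F(x_0)$ controls their growth.

**Lemma 3.2.** *Assume (A2) and (A3), and suppose that $\Phi(x_0)-\Phi(x_k)\le\Delta$ for all $k\le N$. Then*

$$\gamma\sum_{k=0}^{N-1}\pi_k\le\Delta\sum_{k=0}^{N-1}\frac1{W_k}+\frac{\|x_0-\hat x\|^2}{2\beta}.\tag{3.5}$$

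*Proof.* Apply (3.4) with $z=\hat x_k$. By Lemma 2.1(ii), its left-hand side is at least

$$\Phi(x_{k+1})-\langle\mathbf 1,C_k\rangle+W_k\pi_k\gamma\ge W_k\pi_k\gamma-\Delta.$$

Since $\hat x_{k+1}$ lies on the segment from $\hat x_k$ to $x_{k+1}$, we have $\|x_{k+1}-\hat x_{k+1}\|\le\|x_{k+1}-\hat x_k\|$. Therefore,

$$\pi_k\gamma\le\frac\Delta{W_k}+\frac{\|x_k-\hat x_k\|^2-\|x_{k+1}-\hat x_{k+1}\|^2}{2\beta}.$$

Summing over $k$ proves (3.5). □

## 4. Convergence Analysis: Long Memory

We first prove that Algorithm 3.1 converges to a Pareto optimal point. Neither strict convexity nor boundedness of the level set is required.

**Theorem 4.1.** *Assume (A1)–(A3) and $\sum_k\pi_k=\infty$. Then the sequence generated by Algorithm 3.1 converges to a Pareto optimal point $x^*$ with $F(x^*)\preceq F(x_0)$. The condition on $\pi_k$ holds if $\eta_k=1$ for all $k$.*

*Proof.* Let $c_k=\langle\mathbf 1,C_k\rangle$. This sequence is nonincreasing, and it is bounded below by (A1). From (2.1),

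$$\sum_k\frac{c_k-\Phi(x_{k+1})}{Q_{k+1}}<\infty.$$

The terms are nonnegative and $Q_k\le Q_0+k$, so $\liminf_k(c_k-\Phi(x_{k+1}))=0$. The monotone sequences $\{c_k\}$ and $\{\Phi(x_k)\}$ therefore have the same finite limit $\Phi_\infty$.

Every $z\in T$ satisfies $\Phi(z)\le\Phi_\infty$. Hence (3.4) gives

$$0\le\frac{\Phi_\infty-\Phi(z)}{W_k}\le\frac{\|x_k-z\|^2-\|x_{k+1}-z\|^2}{2\beta},\qquad z\in T.\tag{4.1}$$

Thus $\{x_k\}$ is bounded, and it has an accumulation point $x^*$. Lemma 2.1(i) shows that $x^*\in T$. Taking $z=x^*$ in (4.1), we see that $\|x_k-x^*\|$ is nonincreasing. So $x_k\to x^*$ and $\Phi(x^*)=\Phi_\infty$.

Lemma 3.2 with $\Delta=\Phi(x_0)-\Phi_\infty$ gives $\sum_k1/W_k=\infty$. Let $z\in C$ satisfy $F(z)\preceq F(x^*)$. Then $z\in T$, and summing (4.1) forces $\Phi(z)=\Phi(x^*)$. Hence $F(z)=F(x^*)$, so $x^*$ is Pareto optimal.

Finally, $\eta_k\equiv1$ gives $\pi_k=Q_0/(Q_0+k)$, whose sum diverges. □

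The same inequalities give a rate that depends on neither $m$ nor $n$.

**Theorem 4.2.** *Assume (A2)–(A4), and let $\beta=1/L$. If $\Gamma_N:=\sum_{k=0}^{N-1}\pi_k>\kappa/2$, then Algorithm 3.1 satisfies*

$$\psi(x_N)\le\frac{\kappa}{2\Gamma_N-\kappa}\,\psi(x_0).$$

*In particular, if $\eta_k\equiv1$ and $Q_0=N>\kappa$, then $\psi(x_N)\le\kappa\psi(x_0)/(N-\kappa)$.*

*Proof.* Let $z\in C$ satisfy $F(z)\preceq F(x_N)$. Then $z\in\Omega$ and $F(z)\preceq C_k$ for $k<N$. Divide (3.4) by $W_k$ and sum. Since $\{\Phi(x_k)\}$ is nonincreasing, taking the supremum over $z$ gives

$$\psi(x_N)\sum_{k<N}\frac1{W_k}\le\frac{LR^2}2.$$

By (2.4) and Lemma 3.2,

$$\psi(x_0)\sum_{k<N}\frac1{W_k}\ge\gamma\Gamma_N-\frac{LR^2}2.$$

These two inequalities prove the first assertion. In the special case, $\pi_k\ge\frac12$ for $k<N$, so $2\Gamma_N\ge N$. □

Starting from $Q_0=1$, the choice $Q_0=N$ costs $N-1$ null steps.

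We next show that a memory of order $\sqrt\kappa$ already suffices to reduce the gap by a fixed factor. Assume (A2)–(A4) with $\kappa\ge1$. Fix $\theta\in(0,1)$ and $\Delta\ge\psi(x_0)$, and put

$$D=\{x\in C:\|x-x_0\|\le R\},\qquad K=\big\lceil400\sqrt\kappa\,\theta^{-3/2}\big\rceil,\qquad s_k=\frac{8(k+1)}{\theta K^2}.$$

**Algorithm 4.1**

**Step 1** Set $w_0=z_0=x_0$, $C_0=F(x_0)$ and $k=0$.

**Step 2** Let $Z_k$ be the set of all $u\in D$ such that $\ell_k(u)\preceq C_k-\frac\gamma2\mathbf 1$ and, if $k\ge K$, also

$$\langle\mathbf 1,\ell_k(u)\rangle\le\Phi(w_k)-\theta\Delta/2.$$

**Step 3** If $Z_k=\emptyset$, then **stop** and return $w_k$. Otherwise, set $z_{k+1}=P_{Z_k}(z_k)$. If $k\ge K$ and $\sum_{j=K}^k\|z_{j+1}-z_j\|^2>4R^2$, then **stop** and return $w_k$.

**Step 4** Set

$$w_{k+1}=(1-s_k)w_k+s_kz_{k+1},\qquad x_{k+1}=(1-s_{k+1})w_{k+1}+s_{k+1}z_{k+1}.$$

Apply (2.1), increase $k$ by one and return to Step 2.

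For $k\le2K$, direct computation gives

$$\kappa s_k^2\le\theta/256,\qquad\kappa s_0\le1/1024,\qquad s_k\le1/16,\qquad s_{k+1}\le2s_k.\tag{4.2}$$

Put $A=LR^2$ and $q=\theta/(96K)$, and define

$$\varepsilon_k=\tfrac L2s_k^2\|z_{k+1}-z_k\|^2,\qquad a_k=\frac\gamma2\Big(1-\prod_{j<k}(1-s_j)\Big),\qquad b_k=(1-3q)^ka_k-\sum_{j<k}\varepsilon_j.$$

We will use the following property of successive projections: if $u\in Z_i\cap\cdots\cap Z_k$, then

$$\sum_{j=i}^k\|z_{j+1}-z_j\|^2\le\|z_i-u\|^2.\tag{4.3}$$

**Lemma 4.1.** *Suppose that $Q_k\ge1/q$ for $1\le k\le2K$. Then Algorithm 4.1 does not stop at any $k<K$. For every $k\le2K$ that it reaches, the iterates $x_1,\cdots,x_k$ satisfy (2.2), and*

$$F(w_k)\preceq C_k-b_k\mathbf 1,\qquad b_k\ge\max\big\{0,\ (1-\tfrac\theta{16})a_k-3As_k^2\big\}.\tag{4.4}$$

*Proof.* The assertions hold for $k=0$. Suppose that they hold for some $k<2K$. Since $\pi_k\ge1-2Kq\ge\frac34$, Lemma 2.1 gives

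$$F(\hat x_k)\preceq C_k-\tfrac34\gamma\mathbf 1.\tag{4.5}$$

Thus $\hat x_k\in Z_j$ for all $j\le\min\{k,K-1\}$, and the algorithm does not stop if $k<K$.

Suppose that Step 4 is executed. By (4.3) and the stopping rule, $\sum_{j\le k}\|z_{j+1}-z_j\|^2\le5R^2$. Let $1\le r\le k+1$. Then $\sum_{j<r}\varepsilon_j\le3As_r^2$. Also $\sum_{j<r}s_j\ge s_r^2/(4s_0)$. Using $1-e^{-t}\ge\frac12\min\{1,t\}$ and (4.2), we obtain

$$a_r\ge\frac\gamma4\min\Big\{1,\frac{s_r^2}{4s_0}\Big\}\ge64As_r^2.$$

As $(1-3q)^r\ge1-\theta/16$, it follows that

$$b_r\ge(1-\tfrac\theta{16})a_r-3As_r^2\ge57As_r^2,\qquad1\le r\le k+1.\tag{4.6}$$

We now verify (2.2). We can write $x_{k+1}=(1-p)w_k+pz_{k+1}$ with $s_k\le p\le\frac12$. Moreover,

$$\|x_{k+1}-x_k\|\le\|x_{k+1}-w_{k+1}\|+\|w_{k+1}-x_k\|\le2R(s_{k+1}+s_k)\le6Rs_k.$$

By (2.5), (4.4) and $z_{k+1}\in Z_k$, each $i$ satisfies

$$C_k^i-f_i(x_{k+1})\ge\tfrac12b_k+\tfrac12s_k\gamma-18As_k^2.$$

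The right-hand side is nonnegative, by (4.6) if $k\ge1$ and by (4.2) if $k=0$.

It remains to prove the first inequality in (4.4) for $k+1$. Fix $i$ and let $B=C_k^i-f_i(w_{k+1})$. Since $w_{k+1}-x_k=s_k(z_{k+1}-z_k)$, (2.5) gives

$$B\ge(1-s_k)b_k+\tfrac12s_k\gamma-\varepsilon_k\ge(1-3q)^ka_{k+1}-\sum_{j\le k}\varepsilon_j\ge b_{k+1}\ge0.$$

Next, $x_{k+1}=w_{k+1}+\mu(w_{k+1}-w_k)$ with $\mu=s_{k+1}(1-s_k)/s_k\in[0,2]$. Convexity and $f_i(w_k)\le C_k^i$ yield

$$f_i(x_{k+1})\ge f_i(w_{k+1})-\mu\big(f_i(w_k)-f_i(w_{k+1})\big)\ge C_k^i-3B.$$

By (2.1), we conclude that $C_{k+1}^i-f_i(w_{k+1})\ge(1-3q)B\ge b_{k+1}$. □

**Theorem 4.3.** *Assume (A2)–(A4) with $\kappa\ge1$, and suppose that $Q_k\ge96K/\theta$ for $1\le k\le2K$. Then Algorithm 4.1 is a line search method. It stops at some $k<2K$, and its output satisfies $F(w_k)\preceq C_k$ and $\psi(w_k)\le\theta\Delta$.*

*Proof.* Condition (2.2) and the inequality $F(w_k)\preceq C_k$ follow from Lemma 4.1. The values $\Phi(w_k)$ are obtained by probes. For $j\ge K$, (2.5) and the definition of $Z_j$ give

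$$\Phi(w_{j+1})\le\Phi(w_j)-s_j\theta\Delta/2+m\varepsilon_j.$$

If iteration $k\le2K$ is reached, the stopping rule, (4.2) and (2.4) imply $m\sum_{K\le j<k}\varepsilon_j\le2mAs_k^2\le\theta\Delta/128$. Hence

$$\Phi(w_k)\le\Phi(w_j)-\frac{\theta\Delta}2\sum_{r=j}^{k-1}s_r+\frac{\theta\Delta}{128},\qquad K\le j\le k.\tag{4.14}$$

Since $\sum_{r=K}^{2K-1}s_r\ge8/\theta$, reaching $k=2K$ would give $\Phi(w_{2K})<\Phi(w_K)-\Delta$. This contradicts (2.4), because both points lie in $\Omega$. So the algorithm stops at some $k$ with $K\le k<2K$.

For this $k$, we have $a_k\ge\frac\gamma2(1-e^{-4/\theta})\ge\frac\gamma2(1-\frac\theta{16})$. Then (4.4) and (4.2) give

$$F(w_k)\preceq C_k-\big(\tfrac12-\tfrac\theta{12}\big)\gamma\mathbf 1.$$

Let $z\in C$ satisfy $F(z)\preceq F(w_k)$, and put $u=(1-\frac\theta3)z+\frac\theta3\hat x_k\in\Omega$. By (4.5) and (2.4),

$$F(u)\preceq C_k-\tfrac\gamma2\mathbf 1,\qquad\Phi(u)\le\Phi(z)+\theta\Delta/3.$$

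If $\Phi(u)\le\Phi(w_j)-\theta\Delta/2$ for all $K\le j\le k$, then $u\in Z_K\cap\cdots\cap Z_k$. By (4.3), neither stopping condition would hold. Therefore $\Phi(u)>\Phi(w_j)-\theta\Delta/2$ for some such $j$. The above estimate for $\Phi(w_k)$ now gives

$$\Phi(w_k)-\Phi(z)\le\big(\tfrac1{128}+\tfrac12+\tfrac13\big)\theta\Delta<\theta\Delta.$$

Taking the supremum over $z$ completes the proof. □

## 5. Lower Bounds: Short Memory

Throughout this section, $x_0=0$ and $C=[0,1]\times\mathbb B$, where $\mathbb B$ is the unit ball of $\mathbb R^{n-1}$. Thus (A4) holds with $R=\sqrt2$. The method may know $C$, $L$, $R$, $\gamma$ and $\psi(x_0)$.

Given a differentiable map $G:\mathbb R^{1+r}\to\mathbb R^m$ and orthonormal vectors $u_1,\cdots,u_r\in\mathbb R^{n-1}$, we consider

$$F(t,x')=G\big(t,\langle u_1,x'\rangle,\cdots,\langle u_r,x'\rangle\big).\tag{5.1}$$

We call $\langle u_l,x'\rangle$ the $l$th *coordinate*. It is *discovered* at the first iterate where the corresponding partial derivative of $G$ is nonzero. The next lemma is the usual resisting oracle argument [4, 14], extended to probes.

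**Lemma 5.1.** *Consider a deterministic line search method with $N$ iterations and at most $M$ probes, and let $n\ge r+2M+N+2$. The vectors $u_l$ can be chosen so that each coordinate of an iterate, or of the output, is zero unless it was discovered at an earlier iterate.*

*Proof.* We choose the vectors during the run. Each submitted vector is treated as having coordinate zero along every $u_l$ not yet chosen. This determines the answers to probes and the values of $F$. When the $l$th coordinate is discovered, we choose $u_l$ orthogonal to the vectors already chosen and to all vectors submitted so far. This determines the Jacobian. The remaining $u_l$ are chosen in the same way after the output is known. The dimension permits these choices, and all answers agree with the resulting map (5.1). □

Both examples have coordinates $y_1,\cdots,y_d,\zeta$. Given $\frac14\ge\rho_1\ge\cdots\ge\rho_d>0$, put $\xi_l=y_l/\rho_l$. The quantity $\xi_0$ will be either $1$ or $(4t-1)/3$. Define the *links*

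$$h_l=\tfrac12\rho_l^2(\xi_{l-1}-\xi_l)_+^2,\qquad1\le l\le d.$$

A sum of distinct links is half the squared norm of the positive part of an affine map. The linear part of this map has absolute row and column sums at most $2$. Hence the sum is convex and has a $4$-Lipschitz gradient.

Let $H$ be the sum of the links $h_{i+1},\cdots,h_{i+p}$, and suppose that $\rho_l=\alpha/\sqrt p$ for these links. The Cauchy–Schwarz inequality gives

$$\xi_i-\xi_{i+p}\le\frac p\alpha\sqrt{2H}.\tag{5.2}$$

Apart from the links, the coordinates will enter $G$ only through a term $\omega=\frac12(\phi-\zeta)_+^2$, where $\phi$ is affine in $(t,y)$. No coordinate will be discovered at $x_0$.

Suppose that $\omega$ vanishes at $x_0,\cdots,x_{k-1}$. Then its gradient also vanishes there. At a point where $y_l=0$ for all $l>j$, the links $h_l$ with $l>j+1$ vanish together with their gradients. Lemma 5.1 and induction therefore give the following property.

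**(D)** The coordinates discovered before $x_k$ are $y_1,\cdots,y_j$ for some $j\le k-1$. They are discovered at iterates with indices $1\le k_1<\cdots<k_j<k$. At $x_{k_i}$, we have $y_l=0$ for $l\ge i$. At $x_k$, we have $\zeta=0$ and $y_l=0$ for $l>j$.

In each example, we show by induction that $\omega$ vanishes at all iterates. It follows that $\zeta=0$ at all iterates and at the output.

**Theorem 5.1.** *Let $N\ge1$, $M\ge0$ and $Q\ge1$, and let $n$ be sufficiently large. Consider a deterministic line search method with memory at most $Q$, $N$ iterations and at most $M$ probes. There is a problem satisfying (A2)–(A4), with $m=2$ and $\kappa=256$, such that the output and every iterate $x$ satisfy*

$$\psi(x)\ge\frac{\psi(x_0)}{4608}\quad\text{if }Q=1,\qquad\psi(x)\ge\frac{\psi(x_0)}{4608\,(1+2Q\ln(2N))^2}\quad\text{if }Q>1.$$

*Proof.* Let $\eta=1-1/Q$. Take $p=1$ if $Q=1$, and $p=\min\{N,\lceil2Q\ln(2N)\rceil\}$ otherwise. Then either $p=N$ or $N\eta^{p/2}\le\frac12$.

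Let $d=p+N$ and $\xi_0=1$. Put $\rho_l=1/(4\sqrt p)$ for $l\le p$, and $\rho_l=1/(4\sqrt N)$ for $l>p$. Let $H_1$ be the sum of the first $p$ links, and $H_2$ the sum of the others. Define

$$\chi=t+\tfrac1{12}H_1-\tfrac12,\qquad\omega=\tfrac12\big(y_p-\tfrac12\rho_p-\zeta\big)_+^2,$$

$$f_1=\tfrac12\chi_+^2-\tfrac14t,\qquad f_2=\tfrac12\big(\tfrac14-t\big)_+^2+H_2+\omega.$$

Both objectives are convex and continuously differentiable. On $C$, we have $\sqrt{2H_1}\le\frac94$, so $H_1<3$ and $\|\nabla H_1\|\le\frac92$. Thus $\chi\le\frac34$ and $\|\nabla\chi\|^2\le\frac{73}{64}$, while $\nabla\chi$ is $\frac13$-Lipschitz. It follows that $\nabla f_1$ is $4$-Lipschitz on $C$. The row and column sum bound also applies to $H_2+\omega$, so (A2) holds with $L=4$.

The inequality $\frac12\chi_+^2\ge\frac14\chi-\frac1{32}$ gives

$$f_1\ge-\tfrac5{32}+\tfrac1{48}H_1.$$

Hence the feasible point with $t=\frac34$, $y_l=\rho_l$ and $\zeta=\frac12\rho_p$ minimizes both objectives, with values $-\frac5{32}$ and $0$. As $F(x_0)=(0,\frac1{32})^\top$, we can take $\gamma=\frac1{32}$, which gives $\kappa=256$. Moreover,

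$$\psi(x_0)=\tfrac3{16},\qquad\psi\ge\tfrac1{48}H_1+\omega\ \text{ on }C.\tag{5.3}$$

Note that $\chi<0$ whenever $t\le\frac14$. In particular, no coordinate is discovered at $x_0$, and $\omega(x_0)=0$.

Choose the vectors $u_l$ by Lemma 5.1. Let $k\le N$, suppose that $\omega$ vanishes before $x_k$, and take $j$ from (D). If $j<p$, then $y_p=\zeta=0$ at $x_k$, so $\omega(x_k)=0$.

Suppose that $j\ge p$, which implies $p<N$. At $x_{k_i}$ with $i\le p$, the terms $H_2$ and $\omega$ vanish together with their gradients. The coordinate $y_i$ must therefore be discovered through $f_1$. This requires $\chi>0$, so $t>\frac14$ and $f_2(x_{k_i})=0$. By Lemma 2.1(iii),

$$H_2(x_k)\le f_2(x_k)\le\eta^p/32.$$

Since $j<N$, we have $y_d=0$ at $x_k$. Then (5.2) gives $\xi_p\le N\eta^{p/2}\le\frac12$, so again $\omega(x_k)=0$. This completes the induction.

Now let $x$ be an iterate or the output, so that $\zeta=0$ at $x$. If $\xi_p\le\frac34$, then (5.2) gives $H_1\ge1/(512p^2)$. If $\xi_p>\frac34$, then $\omega\ge1/(512p)$. In both cases, (5.3) yields $\psi(x)\ge\psi(x_0)/(4608p^2)$. □

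Thus, for two objectives and any fixed $\eta_{\max}<1$, a relative gap $\theta$ requires a number of iterations that is exponential in $1/(Q\sqrt\theta)$ as $\theta\to0$. With $\eta_k=1$, Theorem 4.2 reaches it on the same class in $O(1/\theta)$ iterations.

With more objectives, the loss can be repeated. While the method works through one group of links, the reference values of all later groups decay geometrically.

**Theorem 5.2.** *Let $m\ge2$, $Q\ge1$ and $\sqrt\kappa\ge2000Q$. Define*

$$\tau_1=\frac{\sqrt\kappa}{1000Q},\qquad\tau_{b+1}=e^{\tau_b}.$$

*Let $N\le4Q\tau_{m-1}$ and $M\ge0$, and let $n$ be sufficiently large. Consider a deterministic line search method with memory at most $Q$, $N$ iterations and at most $M$ probes. There is a problem satisfying (A2)–(A4), with $m$ objectives and condition number $\kappa$, such that the output and every iterate $x$ satisfy $\psi(x)>\psi(x_0)/2$.*

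*Proof.* For $1\le b\le m-1$, let $p_b=\lceil4Q\tau_b\rceil\le5Q\tau_b$ and $d_b=p_1+\cdots+p_b$. Put $d_0=0$ and $d=d_{m-1}$, so that $d\ge N$. For $d_{b-1}<l\le d_b$, take $\rho_l=2^{-b-1}/\sqrt{p_b}$, and let $H_b$ be the sum of the corresponding links.

Let $\xi_0=(4t-1)/3$, $\gamma=16/\kappa$, $g=m/2048$ and $\omega=\frac12(t-\frac7{16}-\zeta)_+^2$. Define

$$f_b=\gamma(1-4Qt)_+^2+H_b+\omega\quad(1\le b\le m-1),\qquad f_m=-gt+\omega.$$

These functions are convex. Their gradients are Lipschitz with constant $32Q^2\gamma+4+2\le8=:L$. The feasible point with $t=1$, $y_l=\rho_l$ and $\zeta=\frac9{16}$ minimizes all of them on $C$. Since $g\ge\gamma$, (A3) holds, and $LR^2/\gamma=\kappa$. Moreover,

$$\psi(x_0)=g+(m-1)\gamma<\tfrac{17}{16}g,\qquad\psi\ge g(1-t)+m\omega\ \text{ on }C.\tag{5.4}$$

No coordinate is discovered at $x_0$, and $\omega(x_0)=0$.

Choose the vectors $u_l$ by Lemma 5.1. Let $k\le N$, suppose that $\omega$ vanishes before $x_k$, and take $j$ from (D). With $\eta=1-1/Q$, we claim that

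$$H_b(x_k)\le\gamma\eta^{d_{b-1}},\qquad1\le b\le m-1,\tag{5.5}$$

where $\eta^0=1$.

For $b=1$, this follows from $f_1(x_k)\le f_1(x_0)=\gamma$. For $b\ge2$ and $j<d_{b-1}$, we have $H_b(x_k)=0$.

Let $b\ge2$ and $j\ge d_{b-1}$. The discovery of $y_1$ requires $\xi_0>0$, that is, $t>\frac14$ at $x_{k_1}$. By (2.1), $C^m_{k_1}\le-g/(4Q)$. The test (2.2) for $f_m$ then forces $t\ge1/(4Q)$ at all later iterates. Together with (D), this shows that $f_b(x_{k_i})=0$ for all $i\le d_{b-1}$. Lemma 2.1(iii) now proves (5.5).

Since $\tau_i\ge2$ for all $i$, for $b\ge2$ we have

$$\tau_b\,\eta^{d_{b-1}/2}\le\tau_b\,e^{-2(\tau_1+\cdots+\tau_{b-1})}\le e^{-(\tau_1+\cdots+\tau_{b-1})}\le4^{1-b}.$$

Hence $\tau_b\eta^{d_{b-1}/2}\le4^{1-b}\tau_1$ for every $b\ge1$. Using (5.2), (5.5) and $\sqrt{2\gamma}\le6/\sqrt\kappa$, we obtain at $x_k$

$$\xi_{d_{b-1}}-\xi_{d_b}\le2^{b+1}\cdot5Q\cdot\frac6{\sqrt\kappa}\cdot4^{1-b}\tau_1\le\frac{2^{-b}}4.$$

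As $j<d$, we have $\xi_d=0$. Summing over $b$ gives $\xi_0\le\frac14$, that is, $t\le\frac7{16}$. Thus $\omega(x_k)=0$, which completes the induction.

Let $x$ be an iterate or the output, so that $\zeta=0$ at $x$. If $t\le\frac{15}{32}$, then $g(1-t)\ge\frac{17}{32}g$. Otherwise, $m\omega\ge m/2048=g$. In both cases, (5.4) gives $\psi(x)>\psi(x_0)/2$. □

In both examples the objectives have a common minimizer, and the ordinary projected gradient method applied to $\Phi$ would drive $\psi$ to zero at a dimension-free rate. The obstruction comes from the test (2.2).

We close by combining the upper and lower bounds.

**Corollary 5.1.** *Let $\sqrt\kappa\ge2000$. Use (2.1) with $Q_0=1$ and a constant $\eta\in[0,1]$, and put $Q=1/(1-\eta)\in[1,\infty]$. Consider deterministic line search methods for problems satisfying (A2)–(A4) with condition number $\kappa$, where $L$, $R$, $\gamma$ and $\psi(x_0)$ are known. There is an absolute constant $c$ with the following properties.*

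(i) *If $Q\ge c\sqrt\kappa$, the Pareto gap can be halved in $O(\sqrt\kappa)$ iterations and probes, for all $m$ and $n$. This order is optimal.*

(ii) *If $Q\le\sqrt\kappa/2000$, no numbers of iterations and probes that depend only on $\kappa$ and $Q$ suffice to halve the gap.*

*Proof.* For (i), take $\theta=\frac12$ and $\Delta=\psi(x_0)$, so that $K=O(\sqrt\kappa)$. If $Q\ge384K$, then (2.3) shows that $384K$ null steps raise $Q_k$ to at least $192K$. Theorem 4.3 then applies.

For optimality, use the example of Theorem 5.2 with $m=2$ and parameter $Q=1$. Its analysis needs (5.5) only for $b=1$, where the memory plays no role. Hence more than $\sqrt\kappa/250$ iterations are required for any memory.

Assertion (ii) follows from Theorem 5.2, since $\tau_{m-1}\to\infty$ as $m\to\infty$. □

## 6. Conclusion

For smooth convex problems with a nonstationary starting point, the memory of the line search determines what kind of optimality can be guaranteed. With full averaging and assumption (A1), an inexact projected gradient method converges to a Pareto optimal point that dominates the starting point. Deterministic monotone methods admit no dimension-free guarantee of this kind, even for two objectives. For bounded level sets, a memory of order $\sqrt\kappa$ is necessary and sufficient to halve the Pareto gap at a cost independent of $m$ and $n$.

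We have not proved upper bounds that match the logarithmic rate or the tower for fixed $m$ and fixed memory $Q>1$. Lower bounds for randomized methods also remain to be established.
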